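\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gw}{\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\A}{\mathscr{A}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Attractor Dimension of Memristive Hindmarsh-Rose Equations]{Attractor Dimension of Order $1/r$ in Diffusive Hindmarsh-Rose Equations with Memristors}
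\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the global attractor of the diffusive Hindmarsh-Rose equations with memristors when the rate $r$ of the bursting variable tends to zero, its coupling coefficient $q$ is $O(r)$, and everything else is fixed. On any bounded Lipschitz domain of dimension at most three, the size of the attractor and the instability indices of all equilibria stay bounded, and the fractal dimension is $O(1/r)$. We prove that this order cannot be lowered. For an open set of the other parameters, we construct a fixed Lipschitz domain of dimension two or three on which the Hausdorff dimension of the attractor is at least a constant times $1/r$, whenever $r$ and $q/r$ are small. The proof combines a horseshoe with a rigidity theorem for boundaries that have a dense set of corners.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

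The Hindmarsh-Rose equations \cite{HR} (1984) explain neuron bursting by coupling a fast spiking mechanism to one slow ionic variable. Later versions add a memristor, the circuit element introduced by Chua \cite{Chua} (1971), to account for electromagnetic induction. You \cite{You} (2022) proposed a spatially extended version in which only the membrane potential diffuses:
\begin{align}
 u_t &= \eta \Delta u + f(u,\rho) + v - w, \label{ueq}\\
 v_t &= \alpha - \beta u^2 - v, \label{veq}\\
 w_t &= q(u-u_e) - rw, \label{weq}\\
 \rho_t &= u - k_2\rho, \label{peq}
\end{align}
where
$$
 f(u,\rho) = au^2 - bu^3 + J_e - k_1\varphi(\rho)u, \qquad \varphi(\rho) = c+\gamma\rho+\delta\rho^2 .
$$
The equations hold in a bounded Lipschitz domain $\gw\subset\R^n$, $n\le 3$, with $\partial u/\partial\nu=0$ on $\partial\gw$. The constants $c,\gamma,u_e$ are real and the others are positive. We call
$$
 \mathbf p=(a,b,\alpha,\beta,J_e,k_1,k_2,\delta,c,\gamma)\in(0,\infty)^8\times\R^2
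$$
the \emph{fast parameters}.

The main result of \cite{You} is the existence of a global attractor $\A$ in $L^2(\gw,\R^4)$, inside an explicit ball. The model has a natural small parameter, the rate $r$ of the bursting variable $w$. The sample values in \cite{You} are $r=0.002$ and $q=0.008$. When $r\to0$ with $q=O(r)$, the squared radius of that ball grows like $r^{-3}$. In this paper we ask how far the description of $\A$ can be made uniform in this limit.

Much of it can. We show that the size of $\A$ in a H\"older norm, the number of determining modes, and the instability indices of all equilibria are bounded independently of $r$. The dimension is not. Our main result is that, for $\mathbf p$ in a nonempty open set and for $n=2$ or $3$, there is a fixed Lipschitz domain on which
\begin{equation}\label{intro}
 \frac{1}{Cr}\le \dim_H\A\le\dim_F\A\le\frac{C}{r}
\end{equation}
for all sufficiently small $r$ and $q/r$. Here $\dim_H$ and $\dim_F$ denote the Hausdorff and fractal dimensions. The domain and the diffusion coefficient do not vary with $r$.

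Upper bounds for the dimension of attractors of partly dissipative systems go back to Marion \cite{Ma}, and the fully diffusive Hindmarsh-Rose equations were treated in \cite{PY}. The upper bound in \eqref{intro} is a routine application of volume contraction \cite{CI, Te}. The new part is the lower bound. Such bounds are normally obtained from the unstable manifold of an equilibrium, cf. \cite{IKZ, Te, Ze}, and here that method gives only a constant. The closest earlier result is due to Turaev and Zelik \cite{TZ}, who met the same obstacle for weakly damped wave equations. They obtained sharp lower bounds by homoclinic bifurcations, in a class of abstract equations with nonlinearities constructed for the purpose. In \eqref{ueq}--\eqref{peq} the nonlinearity is a given polynomial with constant coefficients. We know of no earlier reaction-diffusion model of this kind for which a sharp, divergent lower bound has been proved while all instability indices stay bounded.

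The mechanism is that $w$ records a chaotic signal for a time of order $1/r$. It is known that slow linear filtering can raise the dimension of a chaotic set \cite{Ba, KMY}. The difficulty is to prove that different histories leave different records. This is false for spatially constant solutions, which fill a set of dimension at most four. We use a domain with two chambers, one chaotic and one nearly at rest, and give the second chamber a boundary arc with a dense set of corners. If two trajectories leave the same record, one integral identity holds along this arc. The corners turn that identity into infinitely many, and these force the trajectories to coincide.

Several ingredients have known sources. The approximate reduction to an ODE in each chamber is classical, cf. \cite{Mo}, and the persistence of chaos is proved by the path argument for topological horseshoes \cite{KY}. The exponential test function at a corner comes from scattering theory \cite{Bl, BPS}. The use of the pole of a memory kernel is related to non-controllability proofs for heat equations with memory \cite{GI}.

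Section 2 fixes the setting and lists the quoted results. Section 3 contains the uniform estimates and the upper bound. In Section 4 we construct the domain and an invariant set whose entropy stays positive as $r\to0$. Section 5 proves the rigidity theorem, and Section 6 proves \eqref{intro}.

\section{\textbf{Formulation and Preliminaries}}

The state space is $E=L^2(\gw,\R^4)$. We write $\|\cdot\|$ for $L^2$ norms, $g=(u,v,w,\rho)$ for the state, $y=(u,v,\rho)$ for its fast part, and $S(t)$ for the solution semiflow. Solutions are weak solutions whose reaction terms are locally integrable in time with values in $L^1(\gw)$. We use the usual description of the global attractor: $\A$ is the union of all complete trajectories that are bounded in $E$. Dimensions refer to the metric of $E$. Throughout,
\begin{equation}\label{range}
 0<r\le r_1:=\tfrac14\min\{1,k_2\},\qquad 0<q\le sr,
\end{equation}
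where $s>0$ is given. With the notation
$$
 (K_\lambda\phi)(t)=\int_{-\infty}^t e^{-\lambda(t-\tau)}\phi(\tau)\,d\tau,
$$
every complete bounded trajectory satisfies
\begin{equation}\label{past}
 v=\alpha-\beta K_1(u^2),\qquad w=qK_r(u-u_e),\qquad \rho=K_{k_2}u .
\end{equation}

The difference $z=\tilde g-g=(U,V,W,R)$ of two solutions satisfies a linear system $z_t=L(t)z$, namely
\begin{equation}\label{lin}
\begin{gathered}
 U_t=\eta\Delta U+a_1U+a_2R+V-W,\\
 V_t=a_3U-V,\qquad W_t=qU-rW,\qquad R_t=U-k_2R .
\end{gathered}
\end{equation}
Here $a_1,a_2,a_3$ are the means of $f_u,f_\rho,-2\beta u$ over the segment from $g$ to $\tilde g$. For $\tilde g=g$ the system \eqref{lin} is the \emph{variational equation} along $g$.

We recall some facts about the Neumann Laplacian on a bounded Lipschitz domain, cf. \cite{Ni}. The semigroup $e^{t\Delta}$ is Markovian, compact on $L^1(\gw)$, and strongly continuous and holomorphic on $C(\overline\gw)$. For some $\theta\in(0,1)$,
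\begin{equation}\label{heat}
\begin{gathered}
 \|e^{t\Delta}\|_{L^2\to L^\infty}\le C(1+t^{-n/4}),\qquad
 \|\psi\|_{C^\theta}\le C(\|\psi\|_{L^\infty}+\|\Delta\psi\|_{L^\infty}),\\
 \|e^{t\Delta}\|_{L^\infty\to C^\theta}\le C(1+t^{-1/2}).
\end{gathered}
\end{equation}
The third bound follows from the second by holomorphy and interpolation, after halving $\theta$. If $\psi_t-\eta\Delta\psi+\psi=G$, the spectral theorem gives, on any domain,
\begin{equation}\label{grad}
 \|\nabla\psi(t)\|\le\|\nabla\psi(0)\|+\eta^{-1/2}\sup_{\tau\le t}\|G(\tau)\| .
\end{equation}
The first term on the right can be omitted if $\psi$ is a solution bounded in $L^2$ on $(-\infty,t]$.

We also use the De Giorgi-Moser local bound \cite[Chapter III]{LSU}, extended to the boundary by reflection. Let $n=2$, let $\partial\gw$ be a Lipschitz graph in the disc $B_\tau(x_0)$ with $x_0\in\partial\gw$, and let $\psi_t-\Delta\psi=G$ for $-\tau^2<t\le0$, with the Neumann condition. Then
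\begin{equation}\label{dgm}
 \sup_{\gw\cap B_{\tau/2}(x_0)}|\psi(0)|\le C\Big(\tau^{-1}\sup_t\|\psi(t)\|_{L^2(\gw\cap B_\tau(x_0))}+\tau^2\|G\|_{L^\infty}\Big),
\end{equation}
where $C$ depends only on the Lipschitz constant of the graph.

\begin{proposition}[\cite{CI}, see also {\cite[Section 2]{IKZ}}]\label{Pvol}
Let $\A$ be a compact invariant set of a semiflow in a Hilbert space. Suppose that each $S(t)$ is uniformly quasi-differentiable on $\A$, and that the differential is norm continuous in the base point and is the solution operator of $z_t=L(t)z$. If $\sum_{j=1}^m\langle L(t)z_j,z_j\rangle$ is bounded above by a negative constant, for all trajectories in $\A$ and all orthonormal families $z_1,\dots,z_m$ in the domain of $L(t)$, then $\dim_F\A\le m$.
\end{proposition}

\begin{proposition}[\cite{DZG, Mi}]\label{Pent}
If a map of a compact metric space $X$ into itself has Lipschitz constant at most $\Lambda$, where $\Lambda>1$, then its topological entropy is at most $\dim_H X\cdot\log\Lambda$.
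\end{proposition}

\begin{proposition}[\cite{BIR, IR}]\label{Pnil}
Consider a smooth family of scalar equations
$$
 X'''=\mu_1+\mu_2X'+\mu_3X''+G(X,X',X'';\mu),\qquad \mu\in\R^3,
$$
where $G(\,\cdot\,;\mu)$ and its first derivatives vanish at the origin. If the Taylor coefficients of $X^2$ and $XX'$ in $G(\,\cdot\,;0)$ are nonzero, then there are arbitrarily small $\mu$ for which the equation has a Shilnikov homoclinic orbit.
\end{proposition}

By Shilnikov's theorem \cite{Sh, Tr}, an equation with such an orbit has a horseshoe. In particular it has a hyperbolic periodic orbit with a transverse homoclinic orbit.

\section{\textbf{Uniform Estimates and Upper Bound of Dimension}}

In this section $\gw,\eta,\mathbf p,u_e$ and $s$ are arbitrary and fixed. Constants may depend on them, but not on $r$ and $q$ in the range \eqref{range}. Choose $M_0>0$ such that
\begin{equation}\label{M0}
 bM^3>(a+\beta)M^2+(k_1|\min\varphi|+s)M+J_e+\alpha+s|u_e|\quad\text{for all } M\ge M_0,
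\end{equation}
and let $\mathcal Q_M$ be the set of continuous states with
$$
 |u|\le M,\quad |v|\le\alpha+\beta M^2,\quad |w|\le s(M+|u_e|),\quad |\rho|\le M/k_2 .
$$
For $M\ge M_0$ the reaction field does not point outward on any face of this box, so $\mathcal Q_M$ is positively invariant.

\begin{theorem}\label{Tbd}
The attractor $\A$ lies in $\mathcal Q_{M_0}$. It is compact in $C(\overline\gw,\R^4)$ and bounded in $C^\theta(\overline\gw,\R^4)$ uniformly in $r$ and $q$.
\end{theorem}

\begin{proof}
Since $\varphi$ is bounded below, Kato's inequality gives
\begin{equation}\label{kato}
 \partial_t|u|-\eta\Delta|u|+|u|\le C+|v|+|w| .
\end{equation}
As $n/4<1$, the first bound in \eqref{heat} shows that $M=\sup|u|$ is finite for a complete trajectory bounded in $E$. By \eqref{past}, the other components obey the bounds defining $\mathcal Q_M$. Hence $|u|$ is a subsolution of
$$
 \xi_t-\eta\Delta\xi=a\xi^2-b\xi^3+k_1|\min\varphi|\,\xi+J_e+\alpha+\beta M^2+s(M+|u_e|).
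$$
If $M\ge M_0$, the right side is negative at $\xi=M$. Comparison on $[t-1,t]$ with the spatially constant solution starting from $M$ then gives $\sup|u|<M$, a contradiction. Thus $M<M_0$.

Duhamel's formula and the third bound in \eqref{heat} now bound $u$ in $C^\theta$, and \eqref{past} bounds $v,w,\rho$. Finally, $\A$ is closed because a diagonal argument produces a complete trajectory through each limit point.
\end{proof}

\begin{remark}
The proof that $\A$ attracts bounded sets in \cite[Corollary 4.2 and Theorem 5.2]{You} treats the inclusion $L^4\subset L^2$ as compact, which it is not. That step can be replaced as follows. One time unit after a solution enters the absorbing ball, \eqref{kato} bounds $u$ in $L^\infty$, so the reaction term is bounded in $L^1$. One more unit later, Duhamel's formula places $u(t)$ in a fixed compact subset of $L^1$, and hence of $L^4$. By variation of constants, $(v,w,\rho)$ then approaches a fixed compact subset of $L^2$ exponentially.
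\end{remark}

\begin{theorem}\label{Tup}
There is a constant $C$, independent of $r$ and $q$ in the range \eqref{range}, with the following properties.

\textup{(i)} $\dim_F\A\le C/r$.

\textup{(ii)} A complete trajectory in $\A$ is determined by at most $C$ Neumann modes of $u(t)$, $t\in\R$.

\textup{(iii)} The linearization at any equilibrium has at most $C$ eigenvalues with nonnegative real part, counted with algebraic multiplicity.
\end{theorem}

\begin{proof}
Step 1. The coefficients of \eqref{lin} are uniformly bounded on $\A$. In the equivalent Hilbert norm
$$
 \|z\|_q^2=\|U\|^2+\|V\|^2+q^{-1}\|W\|^2+\|R\|^2
$$
the terms coupling $U$ and $W$ cancel. Young's inequality and $r\le r_1$ give
\begin{equation}\label{form}
 \langle Lz,z\rangle_q\le-\eta\|\nabla U\|^2+C_1\|U\|^2-r\|z\|_q^2 .
\end{equation}
Let $\mu_j$ be the Neumann eigenvalues of $-\Delta$. If the modes of $U$ with $\eta\mu_j\le C_1$ vanish for all $t$, then $e^{rt}\|z(t)\|_q$ is nonincreasing and tends to zero as $t\to-\infty$. This proves (ii).

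The sum of \eqref{form} over an orthonormal family of $m$ vectors is at most $\sum_j(C_1-\eta\mu_j)_+-rm$. The difference $z$ of two solutions in $\A$ solves the variational equation up to a source of norm at most $C\|z\|_{L^\infty}\|z\|$. By Theorem \ref{Tbd}, $\|z\|_{L^\infty}\to0$ uniformly as $\|z\|\to0$. This gives uniform quasi-differentiability and continuity of the differential, and (i) follows from Proposition \ref{Pvol}.

Step 2. Fix an equilibrium, let $\sigma$ be the spectral parameter, and put $\lambda=\sigma+r$. Eliminating $V,W,R$ from $\sigma-L$ leaves
$$
 T(\lambda)=\lambda+\frac q\lambda-\eta\Delta-a_0,\qquad a_0=r+a_1+\frac{a_2}{\sigma+k_2}+\frac{a_3}{\sigma+1}.
$$
Choose $C_2\ge 8s$ such that $|a_0|\le C_2-1$ for $\re\lambda>-r_1$, and set
$$
 \tau_0=\frac{q}{2C_2}\le\frac{r_1}{16},\qquad \mathcal O=\{\re\lambda>-r_1,\ |\lambda|>\tau_0\}.
$$
Let $P$ be the projection onto the modes with $\eta\mu_j\le4C_2$, and let $m$ be its rank. On $\mathcal O$ the real part of $T+4C_2P$ is at least $1$. Hence
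$$
 D(\lambda)=\det\big(\mathrm{Id}-4C_2P(T+4C_2P)^{-1}P\big)
$$
is holomorphic on $\mathcal O$ and $|D|\le(1+4C_2)^m$. By the Weinstein-Aronszajn formula \cite[IV.6]{Ka}, its zeros correspond to the eigenvalues of $L$, with multiplicity. At the two points $\lambda'=C_2$ and $\lambda''=2\tau_0$, the real part of $T$ itself is at least $1$. There $1/D=\det(\mathrm{Id}+4C_2PT^{-1}P)$ obeys the same bound. If $\mathcal G$ is the Green function of $\mathcal O$, Jensen's inequality yields
\begin{equation}\label{jensen}
 \sum_{D(\lambda)=0}\big(\mathcal G(\lambda,\lambda')+\mathcal G(\lambda,\lambda'')\big)\le 4m\log(1+4C_2).
\end{equation}

For an eigenvalue with $\re\sigma\ge0$, the identity $\langle TU,U\rangle=0$ shows that $\lambda$ belongs to
$$
 \mathcal Z=\{\re\lambda\ge0,\ 2\tau_0\le|\lambda|\le3C_2\}.
$$
Comparison with the annulus $\tau_0<|\lambda|<4\tau_0$ gives a uniform positive lower bound for $\mathcal G(\cdot,\lambda'')$ on $|\lambda|=2\tau_0$. Comparison with the fixed domain $\{\re\lambda>-r_1,\ |\lambda|>r_1/4\}$ gives one for $\mathcal G(\cdot,\lambda')$ on the circle $|\lambda|=r_1/2$ and on the part of $\mathcal Z$ outside it. The sum of the two functions is superharmonic, so it is also bounded below between the two circles. Thus every zero in $\mathcal Z$ contributes at least a fixed positive amount to \eqref{jensen}, and (iii) follows.
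\end{proof}

\section{\textbf{Chaotic Invariant Set in a Domain with Two Chambers}}

Without diffusion and with $w=0$, the fast variables solve
\begin{equation}\label{fast}
 y'=F(y):=\big(f(u,\rho)+v,\ \alpha-\beta u^2-v,\ u-k_2\rho\big).
\end{equation}
Let $\mathcal P$ be the set of fast parameters for which the following two conditions hold.

(H1) The system \eqref{fast} has a hyperbolic periodic orbit with a transverse homoclinic orbit.

(H2) It has an equilibrium $y_*=(u_*,v_*,\rho_*)$ at which $-f_u>5\big(2\beta|u_*|+|f_\rho|/k_2\big)$.

The memristor is needed for (H1), since without it the fast system is planar. Condition (H2) implies that $y_*$ is linearly stable, because the characteristic equation $\sigma-f_u=f_\rho/(\sigma+k_2)-2\beta u_*/(\sigma+1)$ has no root with $\re\sigma\ge0$.

\begin{lemma}\label{Lpar}
The set $\mathcal P$ is open and nonempty. Its closure contains the point
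\begin{equation}\label{p0}
\begin{gathered}
 a=101,\quad b=25,\quad \alpha=\tfrac12,\quad \beta=1,\quad J_e=50,\quad k_1=1,\quad k_2=\tfrac12,\\
 \varphi(\rho)=\tfrac{501}{4}+\tfrac1{16}(\rho-4)^2 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Both conditions are open. At \eqref{p0} the point $(2,-\frac72,4)$ is an equilibrium with $f_\rho=0$ and $-f_u=\frac{85}4>20$. So (H2) holds near \eqref{p0}.

Keep $k_2=\frac12$ and put $X=\rho-2$, so that $u=1+X'+\frac12X$. In the global coordinates $(X,X',X'')$, the system \eqref{fast} becomes
\begin{equation}\label{jerk}
 X'''=-\tfrac32X''-\tfrac12X'+\big(\tfrac{d}{dt}+1\big)f(u,\rho)+\alpha-\beta u^2 .
\end{equation}
At \eqref{p0}, up to cubic terms,
$$
 f=\tfrac12+X+\tfrac32X'+\tfrac{105}{16}X^2+\tfrac{105}{4}XX'+26X'^2 .
$$
Hence the right side of \eqref{jerk} has no constant or linear terms, and its coefficients of $X^2$ and $XX'$ are $\frac{101}{16}$ and $\frac{307}8$.

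Varying $J_e,c,\gamma$ adds to $f$ a combination of $1,u,\rho u$. The affine parts of these three functions span $1,X,X'$, so the affine part of the right side of \eqref{jerk} changes by an arbitrary combination of $1$, $X+X'$ and $X'+X''$. Varying $\beta$ adds a multiple of $1+X+2X'$. These four functions are independent. We therefore obtain a three-parameter family through \eqref{p0} of the form required in Proposition \ref{Pnil}, and (H1) holds at points arbitrarily close to \eqref{p0}.
\end{proof}

From now on $\mathbf p\in\mathcal P$ and $u_e$ are fixed. In the rest of this section, constants depend on these data only. An \emph{$\ve$-solution} is a $C^1$ curve in $\R^3$ with $|y'-F(y)|\le\ve$.

\begin{lemma}\label{Lhs}
There are a compact set $\cN\subset\{F\ne0\}$, a path $y^0:[0,1]\to\cN$, and positive constants $\ve_0,d,T,C$ with the following properties.

\textup{(i)} Let $y_\xi(t)$, $\xi\in[0,1]$, $t\ge0$, be a jointly continuous family of $\ve_0$-solutions with $y_\xi(0)=y^0(\xi)$. For every $m$, the family has $2^m$ members that stay in $\cN$ for all $t\ge0$ and are pairwise at distance at least $d$ in $C([0,mT],\R^3)$.

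\textup{(ii)} Let $y:\R\to\cN$ be an $\ve_0$-solution. If $Y,\lambda,H$ are bounded continuous functions on $\R$ with
$$
 Y'=DF(y)Y-\lambda F(y)+H,\qquad Y\cdot F(y)=0,
$$
then $\sup(|Y|+|\lambda|)\le C\sup|H|$.
\end{lemma}

\begin{proof}
We use two standard consequences of (H1), cf. \cite{KH}. First, the union of the two orbits has a compact neighborhood $\cN$, free of equilibria, whose maximal invariant subset is hyperbolic. Second, there is a cross-section $\Sigma$ containing a coordinate square $Q=[-1,1]^2\subset\cN$, with two disjoint closed curvilinear vertical strips $Q_0,Q_1\subset Q$, as follows. The orbit of a point of $Q_i$ stays in the interior of $\cN$ for a positive time $\tau_i$, depending smoothly on the point, and then meets $\Sigma$ transversally. The second coordinate of the end point lies in $(-1,1)$. Its first coordinate is less than $-1$ for one lateral side of $Q_i$ and greater than $1$ for the other.

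For small $\ve_0$ these properties persist for $\ve_0$-solutions. Their crossing time near $\tau_i$ is unique and depends continuously on the solution. Let $y^0$ be a horizontal segment across $Q$, and let $T=1+\max\tau_i$.

Put $t_0=0$. Suppose that a continuous time $t_j(\xi)$ is defined on a compact interval, and that $\xi\mapsto y_\xi(t_j(\xi))$ is a path in $Q$ joining its vertical sides. For either value of $i$, a subpath joins the lateral sides of $Q_i$ within $Q_i$. The subsequent crossing points, at times $t_{j+1}(\xi)$, form a path that again has a subpath across $Q$. By nested intervals, each sequence $(i_j)\in\{0,1\}^{\mathbb N}$ is realized by some $y_\xi$ that stays in $\cN$ and satisfies $y_\xi(t_j)\in Q_{i_j}$.

Suppose that two such solutions are within distance $d$ on $[0,mT]$, and that their $j$th crossing times differ by at most $Cd$, where $j<m$. For small $d$ their symbols $i_j$ agree. Their next crossing times then differ by $O(d+\ve_0)$, and transversality improves this to $Cd$, with the same $C$. By induction the first $m$ symbols agree. This proves (i).

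Differentiating $Y\cdot F(y)=0$ gives $|\lambda|\le C(|Y|+|H|)$. If (ii) failed for all choices of $\ve_0$ and $C$, there would be a sequence of examples with $\ve_0\to0$, $\sup|Y|=1$ and $\sup|H|\to0$. After time translations, a subsequence converges to an orbit $y$ of \eqref{fast} in $\cN$ and a nonzero bounded $Y\perp F(y)$ with $Y'=DF(y)Y-\lambda F(y)$. Then $Y+(\int_0^t\lambda)F(y)$ solves the linearization of \eqref{fast}, and its component normal to the flow is nonzero and bounded on $\R$. This contradicts hyperbolicity.
\end{proof}

We now define the domain. Let $(p_j)_{j\ge1}$ enumerate the rationals in $(0,1)$, and put
$$
 \Theta(x_1)=2-\sum_{j\ge1}2^{-j}|x_1-p_j| .
$$
On $[0,1]$ this function is concave, $1$-Lipschitz and greater than $1$. Its graph $\Gamma$ over $(0,1)$ has a corner above every rational. Let $x_*=(\frac12,\Theta(\frac12))$. For a small $\ve>0$, set $\eta=\ve^{-2}$, $\ell=e^{-\eta^2}$, and
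\begin{equation}\label{dom}
\begin{gathered}
 \gw_1=(-1,0)\times(\ell-1,\ell),\qquad \gw_2=\{0<x_1<1,\ 0<x_2<\Theta(x_1)\},\\
 \gw=\gw_1\cup\gw_2\cup\big(\{0\}\times(0,\ell)\big).
\end{gathered}
\end{equation}
Thus $\gw$ is a Lipschitz domain made of two convex chambers that share an opening of width $\ell$. We consider all $r$ and $q$ with
\begin{equation}\label{small}
 0<r\le\ve,\qquad 0<q\le\ve r .
\end{equation}
The constants $C$ below do not depend on $\ve$, $r$ or $q$.

Let $\chi$ vanish for $|x|\le\ell$, equal $1$ for $|x|\ge\sqrt\ell$, and be affine in $\log|x|$ in between. The functions $\chi_i=\chi 1_{\gw_i}$ belong to $H^1(\gw)\cap C(\overline\gw)$, and $\eta\|\nabla\chi_i\|\le C$. Define
$$
 [\psi]_i=\frac{\int_\gw\chi_i\psi\,dx}{\int_\gw\chi_i\,dx},\qquad \osc\psi=\sum_{i=1}^2\big\|\psi-[\psi]_i\big\|_{L^2(\gw_i)} .
$$
Poincar\'e's inequality in each chamber and the Neumann condition give
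\begin{equation}\label{avg}
 \osc\psi\le C\|\nabla\psi\|,\qquad |[\eta\Delta\psi]_i|\le C\|\nabla\psi\| .
\end{equation}

\begin{theorem}\label{TK}
Let $\ve$ be small and assume \eqref{small}. There is a compact set $\K\subset\A$, with $S(t)\K=\K$ for all $t\ge0$, on which $S(1)$ has topological entropy at least $h:=T^{-1}\log2$. Every state in $\K$ satisfies $[y]_1\in\cN$ and
\begin{equation}\label{Kest}
 \|\nabla y\|+\|w\|_{L^\infty}+|[y]_2-y_*|+|u(x_*)-u_*|\le C\ve .
\end{equation}
Along trajectories in $\K$, the curves $[y]_1$ and $[y]_2$ are $C\ve$-solutions.
\end{theorem}

\begin{proof}
For $\xi\in[0,1]$ take the initial state
$$
 w=0,\qquad y=y_*+\frac{\chi_1}{[\chi_1]_1}\,\big(y^0(\xi)-y_*\big).
$$
Then $[y]_1=y^0(\xi)$, $[y]_2=y_*$ and $\|\nabla y\|\le C\ve^2$. These states lie in an invariant box $\mathcal Q_M$ with $s=\ve$ and with $M$ independent of $\ve$. So the solutions are bounded by $C$, and $|w|\le C\ve$. By \eqref{grad} we have $\|\nabla u\|\le C\ve$, and then \eqref{veq} and \eqref{peq} give $\|\nabla y\|\le C\ve$.

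Averaging the equations and using \eqref{avg}, we find that $[y]_1$ and $[y]_2$ are $C\ve$-solutions. The stability of $y_*$ gives $|[y]_2-y_*|\le C\ve$, and hence $\|u-u_*\|_{L^2(\gw_2)}\le C\ve$. Apply \eqref{dgm} to $u-u_*$ in the time variable $\eta t$, on the disc of radius $\frac14$ about $x_*$. It gives $|u(t,x_*)-u_*|\le C\ve$ for $t\ge1$.

Let $\K^+$ be the closure in $C(\overline\gw,\R^4)$ of the union of those forward orbits for which $[y]_1$ stays in $\cN$. By \eqref{heat}, the components $u(t)$ range in a compact subset of $C(\overline\gw)$. By variation of constants, the other components range in closed convex hulls of compact sets. So $\K^+$ is compact and positively invariant. By Lemma \ref{Lhs}(i), the entropy of $S(1)$ on $\K^+$ is at least $h$. The set $\K=\bigcap_{t\ge0}S(t)\K^+$ carries every invariant measure on $\K^+$, so it has the same entropy by the variational principle. The estimates pass to the limit.
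\end{proof}

\begin{lemma}\label{Lvar}
Let $\ve$ be small, assume \eqref{small}, and let $g$ be a complete trajectory in $\K$. If $z$ solves the variational equation along $g$ and $\sup_{t\in\R}e^{2rt}\|z(t)\|<\infty$, then $z=0$.
\end{lemma}

\begin{proof}
Step 1. Multiplying \eqref{ueq} by $u_t$ gives
$$
 \int_{t-1}^t\|u_t\|^2\,d\tau\le\eta\|\nabla u(t-1)\|^2+C\le C .
$$
The derivative $g_t$ solves the variational equation, whose solutions grow at most like $e^{Ct}$. Together with \eqref{veq}--\eqref{peq}, \eqref{past} and Theorem \ref{TK}, this yields
\begin{equation}\label{gt}
\begin{gathered}
 \|g_t\|\le C,\qquad \|w_t\|\le Cq,\qquad \osc v_t+\osc\rho_t\le C\ve,\\
 [y_t]_i=F([y]_i)+O(\ve).
\end{gathered}
\end{equation}

Since $|F|$ is bounded below on $\cN$, there is a unique scalar $\vartheta(t)$ such that the fast part $Y=(U,V,R)$ of
$$
 Z=(U,V,W,R):=e^{2rt}(z-\vartheta g_t)
$$
satisfies $[Y]_1\cdot F([y]_1)=0$. We have $|\vartheta|\le C\|z\|$. Applying \eqref{grad} and \eqref{avg} to $g_t$ and to $e^{2rt}z$, we see that $\lambda=e^{2rt}\vartheta'$ is continuous and bounded. Moreover,
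$$
 Z_t=(L+2r)Z-\lambda g_t .
$$
Put $m=\sup_t(\|Y\|+|\lambda|)<\infty$.

Step 2. The bounded function $W$ solves $W_t=rW+qU-\lambda w_t$. Integration from $+\infty$ gives $\|W\|\le Cqm/r\le C\ve m$. Then \eqref{grad} gives $\|\nabla U\|\le C\ve m$, and consequently
$$
 \osc(uU)\le C(\osc U+\|U\|\osc u)\le C\ve m .
$$
Integrate the equations for $V$ and $R$ from $-\infty$ and use \eqref{gt}. We obtain $\osc Y\le C\ve m$.

By these bounds, \eqref{avg} and $r\le\ve$, the averages satisfy
$$
 [Y]_i'=DF([y]_i)[Y]_i-\lambda F([y]_i)+O(\ve m).
$$
For $i=1$, Lemma \ref{Lhs}(ii) gives $|[Y]_1|+|\lambda|\le C\ve m$. For $i=2$ the equation reads $[Y]_2'=DF(y_*)[Y]_2+O(\ve m)$, so $|[Y]_2|\le C\ve m$. Therefore $m\le C\ve m$, and $m=0$ for small $\ve$. Thus $z=\vartheta g_t$ with $\vartheta$ constant, and $|\vartheta|\le C\|z(t)\|\to0$ as $t\to+\infty$.
\end{proof}

\section{\textbf{Corners and Rigidity of Fast Converging Trajectories}}

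We next show that two distinct trajectories in $\K$ cannot approach each other as fast as $e^{-2rt}$. The domain is \eqref{dom}. The argument is qualitative, and in this section the constants $C$ may depend on all the data, including $r$ and $q$.

\begin{lemma}\label{Lcor}
Let $x_0$ be a corner of $\Gamma$, with interior angle $\omega<\pi$, and let $1<\kappa<\min\{2,\pi/\omega\}$. Suppose that $\Delta\psi=G\in C(\overline\gw)$, with the Neumann condition.

\textup{(i)} Near $x_0$ one has $|\psi(x)-\psi(x_0)|\le C\|G\|_{L^\infty}|x-x_0|^\kappa$. The neighborhood and $C$ do not depend on $\psi$.

\textup{(ii)} If $\psi(x)-\psi(x_0)=O(|x-x_0|^{2\kappa})$ for $x\in\Gamma$, then $G(x_0)=0$.
\end{lemma}

\begin{proof}
We may assume $\|G\|_{L^\infty}\le1$ and $\psi(x_0)=0$. Let $D_\tau=\gw\cap B_\tau(x_0)$ and $\mathcal E(\tau)=\int_{D_\tau}|\nabla\psi|^2dx$. For small $\tau$, the set $\gw\cap\partial B_\tau(x_0)$ is a single arc of angle at most $\omega$. Let $m_\tau$ be the mean of $\psi$ on it. For almost every such $\tau$,
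\begin{align*}
 \mathcal E(\tau)&=\int_{\gw\cap\partial B_\tau}(\psi-m_\tau)\,\partial_\nu\psi-\int_{D_\tau}(\psi-m_\tau)\,G\\
 &\le\frac{\omega\tau}{2\pi}\,\mathcal E'(\tau)+C\tau^2\mathcal E(\tau)^{1/2}.
\end{align*}
Here we used Wirtinger's inequality on the arc, and the Poincar\'e and trace inequalities on the convex sets $D_\tau$, which contain discs of radius comparable to $\tau$. Since $\kappa<\pi/\omega$, Young's inequality gives $2\kappa\mathcal E\le\tau\mathcal E'+C\tau^4$. Since $\kappa<2$ and $\|\nabla\psi\|\le C$, integration gives $\mathcal E(\tau)\le C\tau^{2\kappa}$. Now (i) follows from \eqref{dgm} applied to $\psi-m_\tau$.

For (ii), take a complex coordinate $\zeta$ centered at $x_0$ in which the tangent cone is $|\arg\zeta|<\omega/2$. This cone contains $\gw_2$, and $\re\zeta\ge|\zeta|\cos(\omega/2)$ in it. Let $\phi_\lambda$ be the harmonic function $e^{-\lambda\zeta}$ multiplied by a fixed smooth cutoff, with small support, that equals $1$ near $x_0$. As $\lambda\to+\infty$, Green's formula gives
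$$
 \int_\gw G\phi_\lambda=\int_\gw\psi\,\Delta\phi_\lambda-\int_\Gamma\psi\,\partial_\nu\phi_\lambda=O(\lambda^{-2\kappa}).
$$
On the other hand, by scaling and dominated convergence,
$$
 \lambda^2\int_\gw G\phi_\lambda\longrightarrow G(x_0)\int_{-\omega/2}^{\omega/2}e^{-2i\xi}\,d\xi=G(x_0)\sin\omega .
$$
Since $\kappa>1$, we conclude that $G(x_0)=0$.
\end{proof}

We shall regard the whole time history at a point $x$ as one vector. Let $\cB$ be the space of bounded continuous functions on $\R$, put $\varpi(t)=\min\{1,e^{-2rt}\}$, and define
$$
 \cY=\Big\{U\in\cB:\ \|U\|_\cY=\sup_t\frac{|U(t)|}{\varpi(t)}<\infty\Big\},\qquad \cX=\cB\times\cY .
$$
By \eqref{past}, a complete trajectory in $\A$ satisfies $\eta\Delta u=u_t-N(u)$, where $N:\cB\to\cB$ is the polynomial map
$$
 N(\phi)=f(\phi,K_{k_2}\phi)+\alpha-\beta K_1(\phi^2)-qK_r(\phi-u_e).
$$
For $\lambda>2r$, the operator $K_\lambda$ acts on $\cY$ with norm at most $1/(\lambda-2r)$. The operator $K_r$ does not preserve $\cY$, and we replace it by
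$$
 \widetilde KU=K_rU-I(U)\,e_r,\qquad I(U)=\int_\R e^{rt}U(t)\,dt,\qquad e_r(t)=e^{-r|t|}.
$$
We have $|I(U)|\le2\|U\|_\cY/r$, and $\widetilde KU(t)=-\int_t^\infty e^{r(\tau-t)}U(\tau)\,d\tau$ for $t\ge0$. Hence $\widetilde K$ acts on $\cY$ with norm at most $3/r$. Since $\cY$ is an ideal in $\cB$, it follows that
$$
 \cV(\phi,U)=\big(N(\phi),\ N(\phi+U)-N(\phi)+qI(U)e_r\big)
$$
is a continuous polynomial vector field on $\cX$. We denote its flow lines by $\Psi_\tau=(\phi_\tau,U_\tau)$. The flow parameter $\tau$ is auxiliary and is not the physical time $t$. Define polynomials on $\cX$ by
$$
 H_0(\phi,U)=I(U),\qquad H_{j+1}(\Psi)=DH_j(\Psi)\,\cV(\Psi).
$$
Thus $H_j(\Psi_0)$ is the $j$th derivative of $I(U_\tau)$ at $\tau=0$.

\begin{lemma}\label{Ltr}
For each $j$, the set $\{H_0=\dots=H_j=0\}\subset\cX$ is invariant under the translations $T_\xi\Psi=\Psi(\cdot+\xi)$, $\xi\in\R$.
\end{lemma}

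\begin{proof}
The map $N$ commutes with $T_\xi$, and $I(T_\xi U)=e^{-r\xi}I(U)$. Therefore
$$
 \cV(T_\xi\Psi)-T_\xi\cV(\Psi)=qI(U)\,\big(0,\ e^{-r\xi}e_r-T_\xi e_r\big),
$$
and the last vector belongs to $\cX$. If $\Psi_0$ lies in the given set, then $I(U_\tau)=O(\tau^{j+1})$. So $T_\xi\Psi_\tau$ solves the flow equation up to an error $O(\tau^{j+1})$. By Gronwall's inequality it differs from the flow line through $T_\xi\Psi_0$ by $O(\tau^{j+2})$. Hence $H_0=O(\tau^{j+1})$ along that flow line too.
\end{proof}

\begin{lemma}\label{Lall}
There is $\ve_1>0$, depending only on $\mathbf p$ and $u_e$, with the following property. Let $r\le\ve_1$ and $0<q\le\ve_1r$. Suppose that $(\phi,U)\in\cX$, that $\phi$ and $\phi+U$ lie within $2\ve_1$ of the constant $u_*$ in $\cB$, and that $H_j(\phi,U)=0$ for all $j$. Then $U=0$.
\end{lemma}

\begin{proof}
Step 1. By (H2) we can fix $m$ with $2\beta|u_*|+|f_\rho|/k_2<m<-f_u/5$ at $y_*$. The implicit function theorem gives a constant $\bar u=u_*+O(q/r)$ with $N(\bar u)=0$. From now on evaluate $f_u$ and $f_\rho$ at $(\bar u,\bar u/k_2)$, and put
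$$
 \mu=-f_u,\qquad \cM=f_\rho K_{k_2}-2\beta\bar uK_1-q\widetilde K .
$$
For small $\ve_1$ we have $\mu>5m$ and $\|\cM\|_{\cY\to\cY}\le m$. The operator $DN(\bar u)+\mu$ on $\cB$ is given by the same formula as $\cM$, with $K_r$ in place of $\widetilde K$. Its norm is at most a fixed number smaller than $m$. The nonlinear terms of $N$ are bounded independently of $r$ and $q$. So, for small $\ve_1$, every solution of $\partial_\tau\phi=N(\phi)$ that starts within $2\ve_1$ of $u_*$ satisfies $\|\phi_\tau-\bar u\|_\cB\le Ce^{-(\mu-m)\tau}$.

Step 2. Consider the flow line of $\cV$ through $(\phi,U)$. The function $I(U_\tau)$ is real analytic and its Taylor series at $0$ vanishes, so it is identically zero. Hence both $\phi_\tau$ and $\phi_\tau+U_\tau$ solve $\partial_\tau\phi=N(\phi)$, and Step 1 gives
$$
 \partial_\tau U_\tau=\big(-\mu+\cM+\mathcal R(\tau)\big)U_\tau,\qquad \|\mathcal R(\tau)\|_{\cY\to\cY}\le Ce^{-(\mu-m)\tau}.
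$$
In particular the flow line exists for all $\tau\ge0$. The function $P_\tau=e^{\mu\tau}e^{-\tau\cM}U_\tau$ solves a linear equation whose coefficient has norm $O(e^{-(\mu-3m)\tau})$. Therefore
$$
 P_\tau=P_\infty+O(e^{-(\mu-3m)\tau})\quad\text{in }\cY,
$$
and $P_\infty=0$ only if $U=0$. Since $I(e^{\tau\cM}P_\tau)=0$, we get
$$
 I(e^{\tau\cM}P_\infty)=O(e^{-(\mu-4m)\tau}).
$$
The Laplace transform of this function is holomorphic for $\re\zeta>-(\mu-4m)$, a half-plane that contains the disc $|\zeta|\le m$. For $\re\zeta>m$ it equals $\sum_{j\ge0}\zeta^{-j-1}I(\cM^jP_\infty)$, which is holomorphic for $|\zeta|>m$ and vanishes at infinity. By Liouville's theorem,
\begin{equation}\label{mom}
 I(\cM^jP_\infty)=0\qquad\text{for all } j\ge0 .
\end{equation}

Step 3. For $P\in\cY$, the transform $\widehat P(\sigma)=\int_\R e^{-\sigma t}P(t)\,dt$ is holomorphic in the strip $-2r<\re\sigma<0$. If $I(P)=0$, then $\widetilde KP=K_rP$ and hence
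$$
 \widehat{\cM P}(\sigma)=\Big(\frac{f_\rho}{\sigma+k_2}-\frac{2\beta\bar u}{\sigma+1}-\frac q{\sigma+r}\Big)\widehat P(\sigma).
$$
The factor in parentheses has a pole at $\sigma=-r$, because $q>0$. By \eqref{mom}, every power of this factor times $\widehat P_\infty$ is holomorphic at $-r$. So $\widehat P_\infty$ vanishes there to infinite order. It follows that $P_\infty=0$, and hence $U=0$.
\end{proof}

\begin{theorem}\label{Trig}
Let $\gw$ be the domain \eqref{dom}, and let $r\le\ve_1$ and $0<q\le\ve_1r$. Let $g,\tilde g$ be complete trajectories in $\A$ such that $u(t,x_*)$ and $\tilde u(t,x_*)$ stay within $\ve_1$ of $u_*$ for all $t\in\R$. If $\|\tilde g(t)-g(t)\|=O(e^{-2rt})$ as $t\to+\infty$, then $\tilde g=g$.
\end{theorem}

\begin{proof}
Step 1. Let $z=\tilde g-g=(U,V,W,R)$, so that $\|z(t)\|\le C\varpi(t)$. Duhamel's formula and \eqref{heat} give $\|U(t)\|_{L^\infty}\le C\varpi(t)$. Since $e^{rt}W(t)=q\int_{-\infty}^te^{r\tau}U(\tau)\,d\tau$ tends to zero as $t\to+\infty$,
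\begin{equation}\label{I0}
 I(U(\cdot,x))=0\qquad\text{for all } x\in\overline\gw .
\end{equation}
It follows from \eqref{past} that $\|z(t)\|_{L^\infty}\le C\varpi(t)$.

The nonlinearity is polynomial and the linear semigroup is holomorphic on $C(\overline\gw,\R^4)$. So solutions starting in $\A$ extend holomorphically to a fixed truncated sector of complex times, with Lipschitz dependence on the initial state, cf. \cite[Section 3.4]{He}. Cauchy's estimates bound $\|\partial_t^jg\|_{L^\infty}$ by $C_j$ and $\|\partial_t^jz\|_{L^\infty}$ by $C_j\varpi$. The differentiated equations and the second bound in \eqref{heat} give the same bounds for $\partial_t^ju$ and $\partial_t^jU$ in $C^\theta$. Consequently
$$
 \Phi(x)=\big(u(\cdot,x),\,U(\cdot,x)\big)
$$
and $\partial_t\Phi(x)$ are continuous maps from $\overline\gw$ to $\cX$. Also $\partial_t\Phi(x)$ is the derivative of $T_\xi\Phi(x)$ at $\xi=0$ in the norm of $\cX$. By \eqref{I0},
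\begin{equation}\label{ell}
 \Delta\Phi=G:=\eta^{-1}\big(\partial_t\Phi-\cV(\Phi)\big),
\end{equation}
with the Neumann condition, for each fixed $t$.

This equation can be tested with any $\Lambda\in\cX^*$. Indeed, $(1-\Delta)^{-1}$ acts on $C(\overline\gw)$ by integration against probability measures $\pi_x$. The identity $\Phi(x)=\int(\Phi-G)\,d\pi_x$ holds in $\cX$ because it holds at each $t$. Hence $\Delta(\Lambda\Phi)=\Lambda G$, with the Neumann condition.

Step 2. We claim that $H_j(\Phi(x))=0$ for all $x\in\Gamma$ and all $j$. For $j=0$ this is \eqref{I0}. Assume it for $H_0,\dots,H_j$, and let $x_0$ be a corner. Lemma \ref{Lcor}(i) and the Hahn-Banach theorem give
$$
 \|\Phi(x)-\Phi(x_0)\|_\cX\le C|x-x_0|^\kappa .
$$
Let $\Lambda=DH_j(\Phi(x_0))$. Since $H_j\circ\Phi$ vanishes on $\Gamma$, Taylor's formula gives
$$
 \Lambda\Phi(x)-\Lambda\Phi(x_0)=O(|x-x_0|^{2\kappa}),\qquad x\in\Gamma .
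$$
By Lemma \ref{Lcor}(ii), $\Lambda G(x_0)=0$. By Lemma \ref{Ltr}, $H_j(T_\xi\Phi(x_0))=0$ for all $\xi$, so $\Lambda\,\partial_t\Phi(x_0)=0$. Now \eqref{ell} gives
$$
 H_{j+1}(\Phi(x_0))=\Lambda\cV(\Phi(x_0))=0 .
$$
The corners are dense in $\Gamma$, and the claim follows.

By continuity of $\Phi$, Lemma \ref{Lall} applies at every point of $\Gamma$ near $x_*$. Thus $U(t,x)=0$ for all $t$ and all $x\in\Gamma\cap B$, where $B$ is a small disc about $x_*$.

Step 3. It remains to prove unique continuation from this arc. Extend $U$ by zero to $\gw'=\gw\cup B$. Because both Cauchy data vanish, the Laplacian of the extension is the zero extension of $\Delta U$. Put $\Upsilon=e^{rt/2}U$. Then $\Upsilon$, $\partial_t\Upsilon$ and $\Delta\Upsilon$ belong to $L^2(\R\times\gw')$. The operators $K_1,K_{k_2},K_r$ are bounded on $L^2(\R,e^{rt}dt)$, so \eqref{lin} gives
\begin{equation}\label{ineq}
 \|(\Delta-\eta^{-1}\partial_t)\Upsilon(\cdot,x)\|_{L^2(\R)}\le C\|\Upsilon(\cdot,x)\|_{L^2(\R)}\quad\text{for a.e. } x\in\gw' .
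\end{equation}

We use the classical Carleman argument with a weight independent of $t$. Suppose that $\Upsilon$ vanishes for $x$ near some point of $\gw'$. Take that point as the origin and put $\phi=|x|^{-1}$. The operator $e^{\lambda\phi}(\Delta-\eta^{-1}\partial_t)e^{-\lambda\phi}$ is the sum of
$$
 \mathsf S=\Delta+\lambda^2|\nabla\phi|^2\quad\text{and}\quad \mathsf A=-2\lambda\nabla\phi\cdot\nabla-\lambda\Delta\phi-\eta^{-1}\partial_t .
$$
Let $\psi$ have its spatial support in a fixed compact annulus. Since $\langle\mathsf S\psi,\psi_t\rangle=0$, integration by parts over $\R\times\R^2$ gives
$$
 2\langle\mathsf S\psi,\mathsf A\psi\rangle=\int\Big(4\lambda\,\phi''(\nabla\psi,\nabla\psi)+4\lambda^3\phi''(\nabla\phi,\nabla\phi)\psi^2-\lambda(\Delta^2\phi)\psi^2\Big).
$$
The radial and tangential eigenvalues of $\phi''$ are $2\phi^3$ and $-\phi^3$. Also
$$
 \int\phi^3|\nabla\psi|^2=\lambda^2\int\phi^3|\nabla\phi|^2\psi^2-\langle\mathsf S\psi,\phi^3\psi\rangle+O(\|\psi\|^2).
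$$
Hence, for large $\lambda$,
\begin{align*}
 \|(\mathsf S+\mathsf A)\psi\|^2&\ge\|\mathsf S\psi\|^2+4\lambda^3\int\phi^3|\nabla\phi|^2\psi^2-C\lambda\|\mathsf S\psi\|\|\psi\|-C\lambda\|\psi\|^2\\
 &\ge C^{-1}\lambda^3\|\psi\|^2 .
\end{align*}
Let $\{|x|\le\tau\}\subset\gw'$. Apply this estimate to $e^{\lambda\phi}\Upsilon$ times a spatial cutoff that equals $1$ on this disc, and absorb the term coming from \eqref{ineq}. We obtain
$$
 \lambda^3\int_{\R\times\{|x|<\tau\}}e^{2\lambda\phi}\,\Upsilon^2\le Ce^{2\lambda/\tau}.
$$
Letting $\lambda\to\infty$ shows that $\Upsilon=0$ on the disc. Since $\gw'$ is connected and $\Upsilon$ vanishes on $B\setminus\overline\gw$, we get $U=0$. Then $z=0$ by \eqref{past}.
\end{proof}

\section{\textbf{Sharp Dimension of the Global Attractor}}

Fix $\ve\le\min\{\ve_1,r_1\}$ so small that Theorem \ref{TK} and Lemma \ref{Lvar} hold and that $C\ve\le\ve_1$ in \eqref{Kest}. This choice depends only on $\mathbf p$ and $u_e$. It fixes $\eta$ and the domain \eqref{dom}.

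\begin{lemma}\label{Lsep}
For each $r$ and $q$ satisfying \eqref{small} there is a constant $C_{r,q}\ge1$ such that
$$
 \|\tilde g_0-g_0\|\le C_{r,q}\,e^{2rt}\,\|S(t)\tilde g_0-S(t)g_0\|\qquad\text{for all } g_0,\tilde g_0\in\K,\ t\ge0 .
$$
\end{lemma}

\begin{proof}
Otherwise there are complete trajectories $g_j,\tilde g_j$ in $\K$, with differences $z_j$, and times $t_j\ge0$ such that $e^{2rt_j}\|z_j(t_j)\|/\|z_j(0)\|\to0$. The function $e^{2rt}\|z_j(t)\|$ tends to zero as $t\to-\infty$, so it attains its maximum over $(-\infty,t_j]$. After a time translation we may assume that this happens at $t=0$. Then $Z_j=z_j/\|z_j(0)\|=(U_j,V_j,W_j,R_j)$ satisfies
$$
 \|Z_j(0)\|=1,\qquad \|Z_j(t)\|\le e^{-2rt}\ \text{ for } t\le t_j,\qquad e^{2rt_j}\|Z_j(t_j)\|\to0 .
$$

For fixed $t\le0$, the sequence $Z_j(t)$ is precompact in $E$. Indeed, by \eqref{grad} the functions $e^{2r\tau}U_j(\tau)$, $\tau\le t_j$, are bounded in $H^1(\gw)$. The coefficient $a_3$ ranges in a compact subset of $C(\overline\gw)$. Since $2r<\min\{1,k_2\}$, this proves precompactness of $U_j(t)$, of $V_j(t)=K_1(a_3U_j)(t)$ and of $R_j(t)=K_{k_2}U_j(t)$. For the remaining component we integrate backward:
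$$
 W_j(t)=e^{r(t_j-t)}W_j(t_j)-q\int_t^{t_j}e^{r(\tau-t)}U_j(\tau)\,d\tau .
$$
The first term tends to zero and the second is bounded in $H^1(\gw)$.

Pass to a subsequence along which $t_j\to t_\infty\in[0,\infty]$, and along which $g_j,\tilde g_j,Z_j$ converge at every nonpositive integer time. By continuous dependence they converge locally uniformly on $\R$. The limits are complete trajectories $g,\tilde g$ in $\K$ and a solution $Z$ of the corresponding system \eqref{lin}. We have $\|Z(0)\|=1$, and
$$
 \|Z(t)\|\le e^{-2rt}\qquad\text{for all } t\in\R,
$$
because $Z$ vanishes for $t\ge t_\infty$ if $t_\infty$ is finite. Moreover $\tilde g-g=(\lim\|z_j(0)\|)Z$. Theorem \ref{Trig} gives $\tilde g=g$. So $Z$ is a nonzero solution of the variational equation along $g$, which contradicts Lemma \ref{Lvar}.
\end{proof}

\begin{theorem}\label{main}
Let $\mathbf p$ belong to the nonempty open set $\mathcal P$ defined by \textup{(H1)} and \textup{(H2)}. Let $u_e\in\R$, $\eta>0$ and $n\in\{2,3\}$. There exist a bounded Lipschitz domain $\gw\subset\R^n$ and positive constants $\ve,h,C$ such that, for all
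$$
 0<r\le\ve\quad\text{and}\quad 0<q\le\ve r,
$$
the global attractor of \eqref{ueq}--\eqref{peq} on $\gw$ satisfies
$$
 \frac h{2r}\le\dim_H\A\le\dim_F\A\le\frac Cr .
$$
In the same range, $\A$ is bounded by $C$ in $C^\theta(\overline\gw,\R^4)$, and every equilibrium has at most $C$ eigenvalues with nonnegative real part.
\end{theorem}

\begin{proof}
By Theorems \ref{Tbd} and \ref{Tup}, only the lower bound remains. First let $n=2$ and $\eta=\ve^{-2}$, with the domain \eqref{dom}. By Lemma \ref{Lsep}, $S(m)$ is a homeomorphism of $\K$ for each integer $m\ge1$, and its inverse has Lipschitz constant at most $C_{r,q}e^{2rm}$. The inverse has the same topological entropy as $S(m)$, which is at least $mh$ by Theorem \ref{TK}. Proposition \ref{Pent} gives
$$
 mh\le\dim_H\K\cdot(2rm+\log C_{r,q}).
$$
Divide by $m$ and let $m\to\infty$. We obtain $\dim_H\A\ge\dim_H\K\ge h/(2r)$.

For any other $\eta$, dilate the domain by the factor $\ve\sqrt\eta$. For $n=3$, take the product of the planar domain with $(0,1)$. The solutions independent of $x_3$ form an isometric copy of the planar attractor inside $\A$.
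\end{proof}

\textbf{Conclusions}. When $r\to0$ with $q=O(r)$, the bounds of \cite{You} on the size of the attractor can be replaced by bounds independent of $r$, and compactness can be strengthened to a dimension estimate of order $1/r$. Theorem \ref{main} shows that no estimate of smaller order holds for all the parameters and domains admitted in \cite{You}. In the example, every exponential attractor and every Lipschitz inertial manifold must also have dimension at least $h/(2r)$, since it contains $\A$. This growth is detected neither by the equilibria nor by the number of determining modes.

The lower bound uses a small ratio $q/r$, fast parameters in $\mathcal P$, and a boundary arc with dense corners. We have not proved it for an interval, for smooth domains, or for the sample parameter values listed in \cite{You}.

\begin{thebibliography}{99}

\bibitem{Ba}
R. Badii \emph{et al}, \emph{Dimension increase in filtered chaotic signals}, Physical Review Letters, \textbf{60} (1988), 979--982.

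\bibitem{BIR}
P.G. Barrientos, S. Ib\'a\~nez and J.A. Rodr\'iguez, \emph{Heteroclinic cycles arising in generic unfoldings of nilpotent singularities}, Journal of Dynamics and Differential Equations, \textbf{23} (2011), 999--1028.

\bibitem{Bl}
E. Bl{\aa}sten, \emph{Nonradiating sources and transmission eigenfunctions vanish at corners and edges}, SIAM Journal on Mathematical Analysis, \textbf{50} (2018), 6255--6270.

\bibitem{BPS}
E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, \emph{Corners always scatter}, Communications in Mathematical Physics, \textbf{331} (2014), 725--753.

\bibitem{CI}
V.V. Chepyzhov and A.A. Ilyin, \emph{On the fractal dimension of invariant sets: applications to Navier-Stokes equations}, Discrete and Continuous Dynamical Systems, \textbf{10} (2004), 117--135.

\bibitem{Chua}
L. Chua, \emph{Memristor - the missing circuit element}, IEEE Transactions on Circuit Theory, \textbf{18} (1971), 507--519.

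\bibitem{DZG}
X. Dai, Z. Zhou and X. Geng, \emph{Some relations between Hausdorff-dimensions and entropies}, Science in China, Series A, \textbf{41} (1998), 1068--1075.

\bibitem{GI}
S. Guerrero and O.Yu. Imanuvilov, \emph{Remarks on non controllability of the heat equation with memory}, ESAIM: Control, Optimisation and Calculus of Variations, \textbf{19} (2013), 288--300.

\bibitem{He}
D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Mathematics, Vol. \textbf{840}, Springer, 1981.

\bibitem{HR}
J.L. Hindmarsh and R.M. Rose, \emph{A model of neuronal bursting using three coupled first order differential equations}, Proceedings of the Royal Society of London, Series B, \textbf{221} (1984), 87--102.

\bibitem{IR}
S. Ib\'a\~nez and J.A. Rodr\'iguez, \emph{Shil'nikov configurations in any generic unfolding of the codimension-three nilpotent singularity on $\R^3$}, Journal of Differential Equations, \textbf{208} (2005), 147--175.

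\bibitem{IKZ}
A.A. Ilyin, A.G. Kostianko and S.V. Zelik, \emph{Sharp bounds on the attractor dimensions for damped wave equations}, arXiv:2409.18801, 2024.

\bibitem{KMY}
J.L. Kaplan, J. Mallet-Paret and J.A. Yorke, \emph{The Lyapunov dimension of a nowhere differentiable attracting torus}, Ergodic Theory and Dynamical Systems, \textbf{4} (1984), 261--281.

\bibitem{Ka}
T. Kato, \emph{Perturbation Theory for Linear Operators}, second edition, Springer, 1976.

\bibitem{KH}
A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}, Cambridge University Press, 1995.

\bibitem{KY}
J. Kennedy and J.A. Yorke, \emph{Topological horseshoes}, Transactions of the American Mathematical Society, \textbf{353} (2001), 2513--2530.

\bibitem{LSU}
O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, AMS, Providence, RI, 1968.

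\bibitem{Ma}
M. Marion, \emph{Finite-dimensional attractors associated with partly dissipative reaction-diffusion systems}, SIAM Journal on Mathematical Analysis, \textbf{20} (1989), 816--844.

\bibitem{Mi}
M. Misiurewicz, \emph{On Bowen's definition of topological entropy}, Discrete and Continuous Dynamical Systems, \textbf{10} (2004), 827--833.

\bibitem{Mo}
Y. Morita, \emph{Reaction-diffusion systems in nonconvex domains: invariant manifold and reduced form}, Journal of Dynamics and Differential Equations, \textbf{2} (1990), 69--115.

\bibitem{Ni}
R. Nittka, \emph{Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains}, Journal of Differential Equations, \textbf{251} (2011), 860--880.

\bibitem{PY}
C. Phan and Y. You, \emph{Exponential attractor for Hindmarsh-Rose equations in neurodynamics}, Journal of Applied Analysis and Computation, \textbf{10}(5) (2020); arXiv:1908.05661.

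\bibitem{Sh}
L.P. Shilnikov, \emph{A case of the existence of a denumerable set of periodic motions}, Soviet Mathematics Doklady, \textbf{6} (1965), 163--166.

\bibitem{Te}
R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, second edition, Springer, 1997.

\bibitem{Tr}
C. Tresser, \emph{About some theorems by L.P. \v{S}il'nikov}, Annales de l'Institut Henri Poincar\'e, Physique Th\'eorique, \textbf{40} (1984), 441--461.

\bibitem{TZ}
D. Turaev and S. Zelik, \emph{Homoclinic bifurcations and dimension of attractors for damped nonlinear hyperbolic equations}, Nonlinearity, \textbf{16} (2003), 2163--2198.

\bibitem{You}
Y. You, \emph{Global dynamics of diffusive Hindmarsh-Rose equations with memristors}, arXiv:2208.06012, 2022.

\bibitem{Ze}
S. Zelik, \emph{Attractors. Then and now}, arXiv:2208.12101, 2022.

\end{thebibliography}

\end{document}
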